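# The Limit of Variance Tuning: a First-Order Barrier in Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic-DPM selects the reverse variances and the trajectory that optimize the variational bound of a diffusion probabilistic model (DPM). We determine how much could be gained by optimizing the same scalars for the output distribution itself. We construct a smooth, strongly log-concave product distribution on $\mathbb R^d$ on which every $K$-step reverse process has KL error $\tilde\Omega(d/K^2)$, given the exact score. The variances, the trajectory and the forward process (DDPM, DDIM or any other in their family) may all be chosen with full knowledge of the data. A handcrafted DPM already attains the resulting complexity of $\tilde\Theta(\sqrt d/\varepsilon)$ steps, so tuning saves only logarithmic factors in the worst case. Earlier bounds of this order fix the variance and use Gaussian data. We show that Gaussian data cannot give our result: there, variances taken from a quadrature rule make the error exponentially small, with an exponent that we prove optimal, while Analytic-DPM remains at $\Omega(d/K^2)$.

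## 1 Introduction

Once the score of a DPM is fixed, its sampler is specified by three lists of scalars: the timesteps, the stochasticity of the forward process, and the reverse variances. Bao et al. (2022) found a closed form for the variances that minimize the KL divergence between the forward and reverse *processes*, and optimized the trajectory for the same objective. Their method, Analytic-DPM, gives large speed-ups without training.

Their experiments suggest that more is possible. The optimal trajectory gives worse samples than the even one. Sample quality also improves when one variance is clipped far below its optimal value. This is consistent with their theory, because the divergence between processes only bounds the divergence between *outputs* from above. It leaves open whether a better choice of the scalars improves the order of convergence.

We show that in general it does not. Theorem 1 gives one data distribution that defeats all choices at once, including irregular and data-dependent ones. The closest earlier result is that of Jiao et al. (2025a). It covers three handcrafted DDPM variances and a restricted family of schedules, and its authors leave arbitrary schedules open.

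Freeing the variances changes the problem. On Gaussian data they act as the weights of a quadrature rule, and Theorem 2 shows that they can reduce the error exponentially. Thus the variance that is optimal for the variational bound can need exponentially more steps than the best one. Any barrier has to come from non-Gaussian features, and we find it in the sampler's response to a small ripple in the density.

## 2 Background

Let $q$ be the data distribution, $q_t=q*\mathcal N(0,tI)$ and $s_t=\nabla\log q_t$. We start from the notation of Bao et al. (2022), divide the state at timestep $\tau_k$ by $\sqrt{\bar\alpha_{\tau_k}}$, and set $t_k=\bar\beta_{\tau_k}/\bar\alpha_{\tau_k}$ and $t_0=0$. The reverse process with the optimal mean becomes

$$Y_K=\sigma_{K+1}\xi_{K+1},\qquad Y_{k-1}=Y_k+a_k\,s_{t_k}(Y_k)+\sigma_k\xi_k\quad(k=K,\dots,1),\tag{1}$$

with independent $\xi_k\sim\mathcal N(0,I)$.

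The forward process of Song et al. (2021) with rescaled parameter $\lambda_k^2\in[0,t_{k-1}]$ gives $a_k=t_k-\sqrt{t_k(t_{k-1}-\lambda_k^2)}$. DDIM has $\lambda_k=0$, and DDPM (Ho et al., 2020) has $a_k=t_k-t_{k-1}$. The Analytic-DPM variance is

$$\sigma_k^{*2}=t_{k-1}-t_k+2a_k-a_k^2\Gamma_k,\qquad \Gamma_k=\mathbb E_{q_{t_k}}\|s_{t_k}\|^2/d.\tag{2}$$

By a **$K$-step reverse process** we mean Eq. (1) with any scalars satisfying

$$0<t_1\le\dots\le t_K,\qquad 0\le a_k\le t_k,\qquad \sigma_1,\dots,\sigma_{K+1}\ge0 .$$

This includes every trajectory, every $\lambda$, every initial variance and every clipping of the variances. We write $p$ for the law of $Y_0$. Then $D_{\rm KL}(q\|p)$ is the excess negative log-likelihood of the model. The letters $c,C$ denote positive absolute constants.

## 3 A Lower Bound for Every Reverse Variance and Trajectory

**Theorem 1.** *(First-order barrier, proof in Appendix A.2)* Let $K\ge2$ and $d\ge C\log^2K$, and put $\Lambda=\sqrt d/(K\log^9K)$. There is a symmetric product density $q$ on $\mathbb R^d$ with

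$$\frac{c}{\log^2K}\,I\preceq-\nabla^2\log q\preceq2I$$

such that every reverse process with at most $K$ steps satisfies

$$\mathrm{TV}(q,p)\ge c\min\{1,\Lambda\},\qquad W_2(q,p)\ge c\Lambda,\qquad \min\{D_{\rm KL}(q\|p),D_{\rm KL}(p\|q)\}\ge c\Lambda^2 .$$

Each coordinate of $q$ is a Gaussian with a ripple:

$$q_{v,\omega,z}(x)\propto e^{-x^2/(2v)}\Big(1+\frac{z}{8v\omega^2}\cos\omega x\Big),\qquad 0\le z\le1.\tag{3}$$

A small-step expansion cannot prove the theorem, since the scalars need not be small or vary regularly. The argument rests on three ideas instead.

- **Linear response (Lemma 5).** The output is holomorphic in the amplitude $z$, with bounds uniform over all reverse processes. Accuracy at $O(\log K)$ amplitudes therefore forces an accurate derivative at $z=0$. This derivative is an explicit sum over the steps.
- **Extrapolation in the width (Lemma 1).** After the steps at high noise are discarded, the sum is holomorphic in $1/v$. Accuracy at $O(\log K)$ widths carries over to $v=\infty$.
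- **A frequency at which the variances cancel.** At $v=\infty$, the response at half the ripple frequency does not involve the $\sigma_k$. It is a one-sided Riemann sum, which misses its target by at least $1/(K+1)$ (Lemma 2). That signal is too weak to observe directly, but convexity transfers the deficit to frequencies near $\omega$.

### 3.1 Tightness and an Extension

Theorem 1 of Jiao et al. (2025a) gives the following upper bound for exact scores. Suppose $\mathbb E_q\|x\|^2\le K^{O(1)}$ and $t\|\nabla s_t\|_{\rm op}\le1$ for all $t$. Then DDPM with a handcrafted variance and schedule is within total variation $O(\sqrt d\log^2K/K)$ of $q_t$, for some $t=O(K^{-2})$.

Our $q$ meets these hypotheses when $K\ge\sqrt d$, since log-concavity gives $-I\preceq t\nabla s_t\preceq0$. Also $\mathrm{TV}(q,q_t)\le\frac12(t\,\mathbb E\|\nabla\log q\|^2)^{1/2}\le\sqrt{td}$. So the total variation bound in Theorem 1 is sharp up to logarithms. For $d\ge C\log^2(d/\varepsilon)$, the worst-case cost of accuracy $\varepsilon\le c$ on such data is $\tilde\Theta(\sqrt d/\varepsilon)$ steps, with or without tuning.

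A separate variance for each coordinate does not remove the barrier.

**Corollary 1.** *(Diagonal variances, proof in Appendix A.3)* Let $d$ in Theorem 1 be a power of two. For a rotation of $q$, the bounds on $W_2$ and $D_{\rm KL}(p\|q)$ still hold when each $\sigma_k$ is an arbitrary state-independent diagonal matrix.

## 4 The Best Reverse Variance for Gaussian Data

If $q=\mathcal N(0,\Sigma)$, then $p=\mathcal N(0,V(\Sigma))$ for a scalar function $V$ determined by the process. With the DDPM mean, Lemma 4 gives

$$\frac{V(v)}{v^2}=\sum_{k=0}^K\frac{\sigma_{k+1}^2}{(v+t_k)^2},\qquad\text{whose target is}\qquad\frac1v=\int_0^\infty\frac{dt}{(v+t)^2}.\tag{4}$$

The trajectory supplies quadrature nodes and the variances supply weights. For spectra in $[1,\kappa]$, let $E=\max_{1\le v\le\kappa}|V(v)/v-1|$. If $E\le1/2$, then $D_{\rm KL}(q\|p)\le dE^2$.

The relevant benchmark is the Zolotarev number

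$$Z_n=\inf_R\ \frac{\sup_{[1,\kappa]}|R|}{\inf_{(-\infty,0]}|R|},$$

where $R$ ranges over rational functions of degree at most $n$. We use two classical facts, transported from symmetric intervals by a Möbius map (see Beckermann & Townsend, 2017). The infimum is attained by a real $R$ with $n$ zeros in $[1,\kappa]$ and $n$ poles in $(-\infty,0)$. Moreover, $Z_n\le4\exp(-\pi^2n/\log(16\kappa))$.

**Theorem 2.** *(Optimal exponent for Gaussian data, proof in Appendix A.4)* Let $\kappa\ge2$ and $K\ge1$. Every $K$-step reverse process has $E\ge Z_{2K+1}$. With the DDPM mean, there are variances and a trajectory, depending only on $K$ and $\kappa$, for which

$$E\le CK^3(\log\kappa)\,Z_{2K+1}.$$

**Proposition 1.** *(Analytic-DPM on Gaussian data, proof in Appendix A.5)* Let $\Sigma$ have eigenvalues $1$ and $2$, each with multiplicity $d/2$. For every trajectory, forward process and initial variance, the variances in Eq. (2) give $D_{\rm KL}(q\|p)\ge cd/K^2$.

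On this example, Analytic-DPM needs $\Omega(\sqrt d/\varepsilon)$ steps for KL error $\varepsilon^2$. The variances and trajectory of Theorem 2 need $O(\log(d/\varepsilon))$.

## 5 Related Work

**Output error.** Jiao et al. (2025a) prove $\Omega(d/K^2)$ for their three variances on an isotropic Gaussian. Jiao et al. (2025b) bound the order of deterministic DDIM on the same kind of data. Perbost et al. (2026) find sharp Gaussian asymptotics for the Euler–Maruyama variance. Hurault et al. (2026) expand the error for small steps and observe that its leading term can vanish on Gaussians. They also study a perturbation to Gaussian scale mixtures. These results do not bound the error over all reverse variances.

**Process-level and query lower bounds.** Akhtar et al. (2026) contrast the $\Omega(1/K)$ process-level KL of isotropic variances with $O(1/K^2)$ for full covariances. A lower bound at that level does not bound the output error. Xun & Price (2026) show that any algorithm needs $\tilde\Omega(\sqrt d)$ queries, using inexact scores and codebook distributions; see also arXiv:2612.31494. Our bound is for a narrower class of samplers, but it holds for exact scores and log-concave data and has the factor $1/\varepsilon$. Samplers outside Eq. (1) can avoid that factor (Chen et al., 2026).

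**Rational approximation and order barriers.** Exponential accuracy on Gaussians is known for other samplers. Liu (2026) obtains it from a quadrature of resolvents. Becker et al. (2026) connect optimal interpolant schedules with Zolotarev's approximation of the inverse square root. Theorem 2 adds that the DDPM variances and trajectory suffice, and that no process of the form (1) has a better exponent. Its proof uses rational Gauss quadrature (Gautschi, 1993). Theorem 1 is similar in spirit to the order barrier for splitting methods with positive coefficients (Sheng, 1989).

## 6 Conclusion

Tuning the scalars of a reverse process gives exponential gains on Gaussian data. On rippled Gaussians it gains at most logarithmic factors. This leaves room for the practical speed-ups of Analytic-DPM, but not for a better worst-case order.

Our hard distribution depends on $K$, and we have not optimized the logarithms. The barrier does not cover state-dependent covariances, correlated noise, multistep updates, extra rescaling of the state, or retrained means.

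## References

- M. S. Akhtar, A. El Gadarri, V. F. Farias, A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.
- F. Bao, C. Li, J. Zhu, B. Zhang. Analytic-DPM. ICLR, 2022.
- C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. A. Parrilo. Elliptic sampling. arXiv:2611.18542, 2026.
- B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- W. Gautschi. Gauss-type quadrature rules for rational functions. Numerical Integration IV, 1993.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- S. Hurault, T. Moreau, G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.
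- Y. Jiao, Y. Zhou, G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025a.
- Y. Jiao, N. Li, C. Cai, G. Li. Are first-order diffusion samplers really slower? arXiv:2512.24927, 2025b.
- A. Kontorovich. On the tensorization of the variational distance. Electron. Commun. Probab., 2025.
- J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.
- A. Perbost, F. Bach, P. Marion. Diffusion removes Langevin's conditioning dependence. arXiv:2610.12052, 2026.
- Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- Q. Sheng. Solving linear partial differential equations by exponential splitting. IMA J. Numer. Anal., 1989.
- J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Proofs and Derivations

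### A.1 Lemmas

For an integer $n\ge1$, put $\mu_i=i^2/n^2$ for $0\le i\le n$. Note that $\sum_{i\ge1}1/\mu_i\le2n^2$. The first lemma is a form of Richardson extrapolation.

**Lemma 1.** *(Stable extrapolation)* If $f$ is holomorphic and $|f|\le M$ on $|z|<2$, then

$$|f(0)|\le2\sum_{i=1}^n|f(\mu_i)|+4nM2^{-n}.$$

*Proof.* The Lagrange weights at $0$ for the nodes $\mu_1,\dots,\mu_n$ have absolute values

$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2 .$$

Apply them to the Taylor polynomial of $f$ of degree $n-1$. By Cauchy's estimates, that polynomial is within $2M2^{-n}$ of $f$ on $[0,1]$. ∎

**Lemma 2.** *(Deficit of a one-sided sum)* For $x_1,\dots,x_J\ge0$,

$$\sum_{k=1}^Jx_ke^{-(x_1+\dots+x_k)}\le1-\frac1{J+1}.$$

*Proof.* Let $y_k=e^{-(x_1+\dots+x_k)/2}$ and $y_0=1$. The $k$-th term is

$$2y_k^2\log(y_{k-1}/y_k)\le2y_k(y_{k-1}-y_k)=y_{k-1}^2-y_k^2-(y_{k-1}-y_k)^2 .$$

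So the sum is at most $1-y_J^2-\sum_k(y_{k-1}-y_k)^2$. The $J+1$ numbers being squared add up to $1$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 3.** *(Tensorization; see Kontorovich, 2025, for a general version)* If $\mathrm{TV}(P,Q)=\Delta>0$, then $\mathrm{TV}(P^{\otimes r},Q^{\otimes r})\ge c\min\{1,\sqrt r\Delta\}$.

*Proof.* Take a $\pm1$-valued function $\phi$ whose means $e_P,e_Q$ differ by $2\Delta$. Choose $s\in(0,\pi/4]$ with $\tan s=\min\{r^{-1/2},1/(2r\Delta)\}$. The two expectations of $\exp(is\sum_j\phi(x_j))$ are $(\cos s+ie_P\sin s)^r$ and $(\cos s+ie_Q\sin s)^r$. Both have modulus at least $e^{-1/2}$. Their arguments differ by an amount between $r\Delta\tan s$ and $2r\Delta\tan s\le1$. Their distance is at most twice the total variation, which gives the claim. ∎

Now fix a reverse process in one dimension. For $v>0$, define

$$g_k=\frac v{v+t_k},\qquad b_k=1-\frac{a_k}{v+t_k}\in(0,1],\qquad B_k=\prod_{i\le k}b_i,\qquad\gamma_k=\frac{g_k}{B_k},$$

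$$W_k=a_kg_kB_{k-1}=v(B_{k-1}-B_k),\qquad N_k=\sum_{i\le k}B_{i-1}^2\sigma_i^2 .$$

Also let $A_k=\sum_{i\le k}a_i$ and $S_k=\sum_{i\le k}\sigma_i^2$. We have $\sum_kW_k\le v$, and $B_k\ge1-A_k$ when $v\ge1$.

Let $G_k$ be the process run on the data $\mathcal N(0,v)$. Let $X_k=g_kG_k+\sqrt{t_kg_k}\,\zeta$, with $\zeta$ an independent standard Gaussian. Define

$$V=\operatorname{Var}G_0,\qquad\rho_k=\tfrac12\operatorname{Var}(G_0-X_k),\qquad\eta_k=\operatorname{Var}X_k-v .$$

**Lemma 4.** *(The Gaussian run)* We have $V=\sum_{k=0}^K\sigma_{k+1}^2B_k^2\ge N_k$ and $\operatorname{Cov}(G_0,X_k)\ge0$. Moreover,

$$2\rho_k=(1-\gamma_k)^2(V-N_k)+N_k+t_kg_k,\qquad\eta_k=\gamma_k^2(V-N_k)+t_kg_k-v,\tag{5}$$

and $\eta_k\ge V-v-2\sqrt{2\rho_kV}$.

*Proof.* The recursion is $G_{k-1}=b_kG_k+\sigma_k\xi_k$. Hence $G_0=B_kG_k+\sum_{i\le k}B_{i-1}\sigma_i\xi_i$, with independent summands, and $B_k^2\operatorname{Var}G_k=V-N_k$. This gives the identities and the sign of the covariance. For the last claim, use $\operatorname{Var}X_k\ge V+2\operatorname{Cov}(G_0,X_k-G_0)$ and Cauchy–Schwarz. ∎

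The central quantity is

$$T_{m,\nu}(v)=m\sum_{k=1}^KW_k\,e^{-m\rho_k-\nu\eta_k}.$$

**Lemma 5.** *(Response to a ripple)* Let $v\ge1$, $m\ge2$ and $0\le\nu\le1$. Put $\omega=\sqrt{m+2\nu}$, $\theta=m/\omega$ and $\chi=e^{-2v\nu^2/\omega^2}$. Suppose that on each of the data distributions $q_{v,\omega,\mu_l}$, $0\le l\le n$, the process reproduces $\mathbb E\cos\theta x$ to within $\delta$. Then

$$\chi\Big|e^{(m-\theta^2)(V-v)/2}\,T_{m,\nu}(v)-(1-e^{-vm})^2\Big|\le mv\,e^{-mV/4}+Cvmn^2(\delta+2^{-n}).$$

*Proof.* Write $\epsilon=z/(8v\omega^2)$. Gaussian convolution shows that the score of Eq. (3) at level $t_k$ is $-y/(v+t_k)+g_kh_k(y)$, where

$$h_k(y)=-\frac{\epsilon\omega\,e^{-\omega^2t_kg_k/2}\sin(\omega g_ky)}{1+\epsilon\,e^{-\omega^2t_kg_k/2}\cos(\omega g_ky)} .$$

Run $Y$ and $G$ with the same noise and put $D_k=Y_k-G_k$. Then

$$D_K=0,\qquad D_{k-1}=b_kD_k+(1-b_k)\,v\,h_k(G_k+D_k).\tag{6}$$

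*Holomorphy.* Let $z$ be complex with $|z|<2$, so that $|\epsilon|\le1/8$. If $|D_k|\le1/\omega$, the sine and cosine above have modulus at most $2$. Then $v|h_k|\le4v\omega|\epsilon|\le1/\omega$. Eq. (6) is a convex combination, so by induction every $D_k$ is holomorphic in $z$ and bounded by $1/\omega$. Since $\theta\le\omega$, the function $\mathbb E\cos\theta Y_0$ is holomorphic and bounded by $2$. The same holds for

$$\mathbb E_q\cos\theta x=\frac{e^{-v\theta^2/2}+\frac\epsilon2\big(e^{-v(\omega-\theta)^2/2}+e^{-v(\omega+\theta)^2/2}\big)}{1+\epsilon e^{-v\omega^2/2}} .$$

Let $f(z)$ be the difference of these two functions. By Schwarz's lemma, $(f(z)-f(0))/z$ is bounded by $4$. At $\mu_l$, $l\ge1$, its modulus is at most $2\delta/\mu_l$. Lemma 1 gives $|f'(0)|\le Cn^2(\delta+2^{-n})$. So the two derivatives in $\epsilon$ at $0$ differ by at most $Cvmn^2(\delta+2^{-n})$.

*The derivatives.* Note that $\chi=e^{-v(\omega-\theta)^2/2}$. The derivative of $\mathbb E_q\cos\theta x$ is $\frac12\chi(1-e^{-vm})^2$. Eq. (6) gives $\partial_\epsilon D_0=-\omega\sum_kW_k\,\mathbb E_\zeta\sin\omega X_k$ at $\epsilon=0$. Therefore the derivative of $\mathbb E\cos\theta Y_0$ is

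$$m\sum_kW_k\,\mathbb E[\sin\theta G_0\sin\omega X_k]=\frac m2\sum_kW_k\Big(e^{-\frac12\operatorname{Var}(\theta G_0-\omega X_k)}-e^{-\frac12\operatorname{Var}(\theta G_0+\omega X_k)}\Big).$$

The second variance is at least $\theta^2V\ge mV/2$, by Lemma 4. So the second exponentials contribute at most $\frac12mv\,e^{-mV/4}$. Expanding the first variance gives

$$\tfrac12\operatorname{Var}(\theta G_0-\omega X_k)=m\rho_k+\nu\eta_k+\tfrac v2(\omega-\theta)^2-\tfrac12(m-\theta^2)(V-v).$$

Substituting this proves the lemma. ∎

### A.2 Proof of Theorem 1

By adjusting constants we may assume that $K$ is large. Only an upper bound on the number of steps will be used. Set

$$\ell=10^{-3},\qquad m=8\ell^{-1}\log K,\qquad n=\lceil4m\rceil .$$

Then $e^{-m\ell/4}=K^{-2}$ and $e^m2^{-n}\le K^{-2}$.

**The distribution.** Let $\mathcal F$ consist of the densities $q_{v,\omega,\mu_l}$ with $0\le l\le n$ and

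$$(v,\omega^2)\in\{(1,1/\ell)\}\cup\big\{(1/\mu_i,\ m+2\nu):1\le i\le n,\ \nu\in\{0,1/n\}\big\}.$$

Give each member $r=\lfloor d/((n+1)(2n+1))\rfloor\ge cd/n^2$ independent coordinates. Fill the remaining coordinates with standard Gaussians. This defines $q$.

For $0\le\epsilon\le1/(8v\omega^2)$ we have $|(\log(1+\epsilon\cos\omega x))''|\le\epsilon\omega^2/(1-\epsilon)\le1/(4v)$. Since $1\le v\le n^2$, the Hessian bounds follow.

Fix any reverse process. It acts independently on the coordinates, with the same scalars on each. Let $\delta$ be its largest error in $\mathbb E\cos\theta x$, over all members of $\mathcal F$ and all $0\le\theta\le\sqrt m$. We will prove

$$\delta\ge\frac c{Kn^7}.\tag{7}$$

We may assume $\delta\le1/K$. Put $\delta_*=\delta+K^{-2}$. Any fixed power of $n$ times $\delta_*$ tends to $0$ as $K$ grows. Below, $v\in\{1/\mu_1,\dots,1/\mu_n\}$ and $\nu\in\{0,1/n\}$.

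**Step 1: the responses are accurate.** The member of $\mathcal F$ with $l=0$ is $\mathcal N(0,v)$. Testing it at $\theta=v^{-1/2}$ gives $|e^{-V/(2v)}-e^{-1/2}|\le\delta$. Hence

$$|V-v|\le Cv\delta,\qquad\tfrac12\le V\le2v.\tag{8}$$

Apply Lemma 5. We have $\chi\ge1/2$ because $v\nu^2\le1$, and $0\le m-\theta^2\le2$. Apply it again with $1/\ell$ in place of $m$, $v=1$ and $\nu=0$. The results are

$$|T_{m,\nu}(v)-1|\le Cvn^3\delta_*,\qquad T_{1/\ell,0}(1)\le3.\tag{9}$$

**Step 2: the steps at low noise have little drift.** The sequence $t_k+S_k$ is nondecreasing. Let $J\ge0$ be the number of steps with $t_k+S_k\le\ell$. We claim that $A_J\le20\ell$.

Otherwise, take the first $k\le J$ with $A_k>20\ell$. Since $a_k\le t_k\le\ell$, we have $A_k\le21\ell$. At $v=1$, every $i\le k$ has $g_i\ge1-\ell$ and $B_i\ge1-21\ell$. So $W_i\ge a_i/2$ and $|1-\gamma_i|\le22\ell$. Eq. (5) gives $2\rho_i\le2(22\ell)^2+\ell\le2\ell$. Hence

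$$T_{1/\ell,0}(1)\ge\frac{A_k}{2e\ell}>\frac{10}e>3,$$

which contradicts Eq. (9).

**Step 3: the other steps are negligible.** Let $k>J$. Step 2 gives $B_J^2\ge1/2$ for every $v\ge1$. By Eq. (5),

$$2\rho_k\ge N_{J+1}+t_{J+1}g_{J+1}\ge\tfrac12\big(S_{J+1}+\min\{t_{J+1},1\}\big)\ge\ell/2 .$$

Lemma 4, Eq. (8) and $v\nu^2\le1$ give $\nu\eta_k\ge-1-4\sqrt{\rho_k}\ge-2-4\rho_k$. So the steps $k>J$ contribute at most $mv\,e^{2-(m-4)\ell/4}\le CmvK^{-2}$ to $T_{m,\nu}(v)$.

**Step 4: extrapolation to $v=\infty$.** For $k\le J$, regard $g_k=1/(1+\mu t_k)$ and $b_k=1-\mu a_kg_k$ as functions of a complex variable $\mu=1/v$. The same then applies to $B_k,\gamma_k,W_k$ and $N_k$. On $|\mu|<2$, the bounds $t_k+S_k\le\ell$ and $A_J\le20\ell$ show that all of them are holomorphic, with

$$|g_k-1|\le0.003,\quad|B_k-1|\le0.042,\quad|\gamma_k-1|\le0.05,\quad|N_k|+|t_kg_k|\le2\ell,\quad\sum_{k\le J}|W_k|\le1 .$$

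Since $\gamma_k(0)=1$, Schwarz's lemma gives $|(\gamma_k-1)/\mu|\le0.025$. Replace $V$ by $1/\mu$ in Eq. (5) to define

$$2\tilde\rho_k=(1-\gamma_k)^2\Big(\frac1\mu-N_k\Big)+N_k+t_kg_k,\qquad\tilde\eta_k=\frac{\gamma_k^2-1}\mu-\gamma_k^2N_k+t_kg_k .$$

These are holomorphic on the disc, with $|\tilde\rho_k|\le0.01$ and $|\tilde\eta_k|\le0.1$. Therefore

$$F_\nu(\mu)=m\sum_{k\le J}W_k\,e^{-m\tilde\rho_k-\nu\tilde\eta_k}$$

is holomorphic there and satisfies $|F_\nu-1|\le e^m$.

At $\mu=\mu_i$, the terms of $F_\nu$ are nonnegative. By Eq. (8), each differs from the corresponding term of $T_{m,\nu}(v)$ by a factor $e^{O(mv\delta)}$. Combining this with Eq. (9) and Step 3 gives $|F_\nu(\mu_i)-1|\le Cn^3\delta_*/\mu_i$. Lemma 1 now yields

$$|F_\nu(0)-1|\le Cn^5\delta_*\qquad\text{for }\nu\in\{0,1/n\}.\tag{10}$$

**Step 5: the variances cancel.** At $\mu=0$ we have $W_k=a_k$, $N_k=S_k$ and $\gamma_k'(0)=A_k-t_k$. Thus

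$$\tilde\rho_k(0)=\tfrac12(t_k+S_k),\qquad\tilde\eta_k(0)=2A_k-t_k-S_k,\qquad\tilde\rho_k(0)+\tfrac12\tilde\eta_k(0)=A_k .$$

Let $\Phi(\nu)=F_\nu(0)$, now for all real $\nu$. It is a nonnegative combination of exponentials, so it is convex. By Eq. (10),

$$\Phi(m/2)\ge\Phi(0)+\frac{mn}2\big(\Phi(1/n)-\Phi(0)\big)\ge1-Cn^7\delta_* .$$

On the other hand, Lemma 2 gives

$$\Phi(m/2)=\sum_{k\le J}ma_k\,e^{-mA_k}\le1-\frac1{K+1}.$$

So $\delta+K^{-2}\ge c/(Kn^7)$. For large $K$ this proves Eq. (7).

**Step 6: from one coordinate to $d$.** Some member of $\mathcal F$ has error $\delta$ on a test function that is bounded by $1$ and $\sqrt m$-Lipschitz. Each of its $r$ coordinates has total variation error at least $\delta/2$ and $W_2$ error at least $\delta/\sqrt m$.

Pinsker's inequality and additivity bound both KL divergences below by $r\delta^2/2$. Summing over coordinates gives $W_2^2\ge r\delta^2/m$. Lemma 3 gives $\mathrm{TV}\ge c\min\{1,\sqrt r\delta\}$. Finally, $r\delta^2/m\ge cd/(K^2n^{17})\ge c\Lambda^2$. ∎

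### A.3 Proof of Corollary 1

Let $H$ be an orthogonal matrix with entries $\pm d^{-1/2}$, and let the data be $Hx$ with $x\sim q$. The process $H^\top Y_k$ has the coordinatewise drift of $q$. At step $k$, each of its coordinates receives Gaussian noise of the same variance $\operatorname{tr}(\sigma_k^2)/d$, independently across steps. So all its coordinate marginals are outputs of a single scalar reverse process, and Eq. (7) applies.

The quantity $W_2^2$ is at least the sum of its values on the marginals. Because $q$ is a product, the same holds for $D_{\rm KL}(\cdot\|q)$. Both are invariant under rotation, so Step 6 gives the result. ∎

### A.4 Proof of Theorem 2

**Lower bound.** By Lemma 4, $V(v)=\sum_k\sigma_{k+1}^2B_k(v)^2$. This is a rational function of degree at most $2K$, and it is nonnegative on the real line away from its poles. So $1-V(v)/v$ has degree at most $2K+1$ and is at least $1$ on the negative axis. Hence $E\ge Z_{2K+1}$.

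**The rule.** Put $n=2K+1$ and $Z=Z_n$. Let $R=P/Q$ be extremal, scaled so that $|R|\ge1$ on $(-\infty,0]$ and $|R|\le Z$ on $[1,\kappa]$. Consider the space

$$\mathcal V=\Big\{\frac{\pi(t)}{(1+t)P(-t)}:\ \pi\text{ a polynomial of degree at most }2K\Big\}.$$

The function $\pi(t)/(1+t)^{2K}$ is a polynomial of degree at most $2K$ in $x=t/(1+t)$. The measure $(1+t)^{2K-1}dt/|P(-t)|$ on $[0,\infty)$ is finite and positive. Take its Gauss–Radau rule in the variable $x$, with one node fixed at $0$. This gives nodes $0=t_0<\dots<t_K$ and weights $w_k>0$ such that

$$\mathcal E(f):=\sum_{k=0}^Kw_kf(t_k)-\int_0^\infty f(t)\,dt=0\qquad\text{for all }f\in\mathcal V .$$

Use this trajectory, the DDPM mean, and $\sigma_{k+1}^2=w_k$. By Eq. (4), $V(v)/v-1=v\,\mathcal E\big((t+v)^{-2}\big)$.

**Its error.** For $v\in[1,\kappa]$, let

$$\psi_v(t)=\frac{v-1}{(t+v)(t+1)}=\int_1^v\frac{du}{(t+u)^2}.$$

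The polynomial $P(-t)-R(v)Q(-t)$ vanishes at $t=-v$. Hence $\psi_v(t)\big(1-R(v)/R(-t)\big)$ lies in $\mathcal V$, and so does its derivative in $v$. Therefore

$$\mathcal E\big((t+v)^{-2}\big)=\mathcal E\left(\frac{R(v)(t+v)^{-2}+R'(v)\psi_v(t)}{R(-t)}\right).$$

For $u\in[1,\kappa]$, the quadrature sum and the integral of $(t+u)^{-2}$ add up to at most $(2+E)/u$. Since $|R(-t)|\ge1$, it follows that

$$E\le(2+E)\Big(Z+\log\kappa\cdot\max_{[1,\kappa]}|vR'(v)|\Big).\tag{11}$$

To bound $R'$, place $v$ in an interval $I\subset[1,\kappa]$ whose endpoints have ratio $1+1/n$. Its length is at least $v/(n+1)$. The roots of $Q$ are negative, so $|Q|$ varies on $I$ by a factor at most $e$, and $|Q'(v)/Q(v)|\le n/v$. Markov's polynomial inequality gives $|P'(v)|\le2en^2Z|Q(v)|/|I|$. Thus $|vR'(v)|\le Cn^3Z$.

Eq. (11) now reads $E\le(2+E)y$, with $y=Cn^3Z\log\kappa$. If $y\le1/2$, then $E\le4y$. Otherwise set all variances to zero, which gives $E=1\le4y$. ∎

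### A.5 Proof of Proposition 1

For $v\in\{1,2\}$, let $e_k(v)=\operatorname{Var}G_k-(v+t_k)$. Here $\Gamma_k=\frac12\big(\frac1{1+t_k}+\frac1{2+t_k}\big)$. Substituting Eq. (2) into the variance recursion gives

$$e_{k-1}(v)=b_k^2e_k(v)\pm\frac{a_k^2}{2(1+t_k)(2+t_k)},$$

with the plus sign for $v=1$ and the minus sign for $v=2$. In both cases the fraction is at least $(1-b_k)^2/4$.

The initial variance is the same for both values of $v$, so $e_K(1)-e_K(2)=1$. Hence one of them has $\pm e_K(v)\ge1/2$, with the same sign convention. For that $v$, unrolling the recursion and applying Cauchy–Schwarz gives

$$\pm e_0(v)\ge\frac14\Big(B_K^2+\sum_{k=1}^K(B_{k-1}-B_k)^2\Big)\ge\frac1{4(K+1)} .$$

So $d/2$ independent Gaussian coordinates have variance error at least $1/(4(K+1))$. Each contributes at least $c/K^2$ to $D_{\rm KL}(q\|p)$. ∎
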